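# Strong Controls for Two-Armed Brownian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a two-armed Brownian bandit in which each arm has its own noise, which runs in calendar time and moves the arm only while it is pulled. We ask whether some optimal control is *strong*, that is, adapted to the two noises. The rewards are bounded, continuous and *rising*: each lies strictly below its exponentially weighted average to the right, as every strictly increasing reward does. A strong optimal control exists if the rewards are locally of bounded variation, or if they have modulus of continuity $h\log^2(1/h)$. For every $\beta>2$, however, there is a rising reward with modulus $h\log^\beta(1/h)$ for which, against a smooth second arm, no optimal control is strong. For a regular modulus $\omega$, the dividing line is the convergence of

$$\int_0 \frac{\log(1/h)}{\omega(h)}\,dh .$$

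For symmetric unimodal rewards we prove that the follow-the-leader equation has a unique strong solution, provided that neither arm starts at its peak or that the two rewards coincide.

Key words: Gittins indices, Brownian motion, strong solutions, pathwise uniqueness, optimal switching

AMS Subject Classification: Primary 60H10, Secondary 93E20, 60J55

## 1 Introduction.

Let $W=(W^1,W^2)$ be a planar Brownian motion on a filtered probability space satisfying the usual conditions. A *control* is a progressively measurable process $A$ with values in $[0,1]$. It represents the share of effort given to the first arm. The state $Z=(X,Y)$ starts at a point $z$ and obeys

$$dX=\sqrt{A}\,dW^1,\qquad dY=\sqrt{1-A}\,dW^2. \tag{1.1}$$

Given a discount rate $\lambda>0$ and rewards $r_1,r_2$, the control earns

$$J(A)=\mathbf E\int_0^\infty e^{-\lambda t}\big(A_t\,r_1(X_t)+(1-A_t)\,r_2(Y_t)\big)\,dt .$$

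The *value* $v(z)$ is the supremum of $J$ over all controls on all such spaces. A control is *strong* if it is adapted to the augmented filtration of $W$.

This calendar-time formulation is essentially that of Karatzas [Kar84]. Mandelbaum [Man87] and Mandelbaum and Vanderbei [MV93] instead give each arm its own clock, and build an optimal strategy from the paths of the arms. In (1.1) the noise that arrives while an arm is idle is lost, so a small shift in a switching time changes the increments that the arm receives. An optimal gambler switches infinitely often in bounded time. *Does the noise still determine the optimal play?* The answer turns out to depend on the smoothness of the rewards.

Put $\kappa=\sqrt{2\lambda}$. We call a bounded continuous reward $r_i$ *rising* if

$$\Gamma_i(x):=\kappa\int_0^\infty e^{-\kappa y}\,r_i(x+y)\,dy>r_i(x),\qquad x\in\mathbb R. \tag{1.2}$$

Since $\Gamma_i'=\kappa(\Gamma_i-r_i)$, this says that $\Gamma_i'>0$. Strictly increasing rewards are rising, and (1.2) is their Gittins index [MV93, Section 7]. For rising rewards, we shall see that a control is optimal exactly when its state solves the *follow-the-leader equation*

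$$dX=1_{\{\Gamma_1(X)>\Gamma_2(Y)\}}\,dW^1,\qquad dY=1_{\{\Gamma_1(X)\le\Gamma_2(Y)\}}\,dW^2. \tag{1.3}$$

A point $(x,y)$ is *contested* if $\Gamma_1(x)>\inf\Gamma_2$ and $\Gamma_2(y)>\inf\Gamma_1$. From any other point, one arm leads forever and there is nothing to discuss.

We measure smoothness by a *regular modulus*

$$\omega(h)=h\,g(\log(1/h)),\qquad 0<h\le1.$$

Here $g:[0,\infty)\to[1,\infty)$ is nondecreasing and $C^2$, and $u\,g'(u)+u^2|g''(u)|\le Cg(u)$. It follows that $g(2u)\le Cg(u)$, that $g$ grows at most polynomially, and that $\omega$ increases near $0$. Put

$$I(\omega)=\int_0^1\frac{\log(1/h)}{\omega(h)}\,dh=\int_0^\infty\frac{u}{g(u)}\,du .$$

For $g(u)=(1+u)^\beta$ with $\beta\ge0$, this integral is infinite exactly when $\beta\le2$.

(1.4) **Theorem** *Let $r_1,r_2$ be rising, and let $I(\omega)=\infty$. Suppose that on each compact interval there are a continuous nondecreasing function $\mu$ and a constant $C$ such that*

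$$|r_i(x)-r_i(y)|\le|\mu(x)-\mu(y)|+C\omega(|x-y|),\qquad |x-y|\le1,\quad i=1,2 .$$

*Then, from every starting point, (1.3) has a pathwise unique strong solution. Consequently, optimal controls exist and all of them are strong, up to null sets.*

(1.5) **Theorem** *Let $r_1,r_2$ be rising, and let $I(\omega)<\infty$. Suppose that $r_2$ is locally Lipschitz and that $r_1$ is locally Hölder continuous of some positive order. Suppose also that each compact interval has a constant $c>0$ such that*

$$\operatorname{osc}_K r_1\ge c\,\omega(|K|)$$

*for all sufficiently short subintervals $K$. Then, from a contested point, no optimal control is adapted to $W$ on any time interval $[0,t]$, $t>0$. For each such $\omega$ there is an $r_1$ satisfying these hypotheses whose local modulus of continuity is $O(\omega)$.*

Theorem (1.4) covers all the continuous increasing rewards studied in [MV93]. In Theorem (1.5), strong controls come arbitrarily close to the value but do not attain it. We give no criterion for an individual reward that is rough only at some places or scales.

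Earlier work on (1.3) concerns a straight switching line. For identical arms, the equation reduces to the perturbed Tanaka equation, whose pathwise uniqueness is due to Prokaj [Pro13]; see also Fernholz, Ichiba, Karatzas and Prokaj [FIKP13]. The interface equation of Hajri and Raimond [HR16] covers a line of any positive slope. They also deduce from Tsirelson's theorem [Tsi97] that the analogous equation with three or more rays has no strong solution. This is why we consider two arms.

Curved boundaries appear in Barlow, Burdzy, Kaspi and Mandelbaum [BBKM00]. Their variably skewed Brownian motion corresponds to taking $W^2=-W^1$ in (1.3), and they prove strong solvability for differentiable boundaries. With independent noises, Theorem (1.5) shows that even a $C^1$ boundary is not enough. The contrast between our two theorems recalls the one-dimensional results of Nakao [Nak72] and Barlow [Bar82]. Cox and Robinson [CR23] give a different control problem that leads to an equation without a strong solution.

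Sections 2 and 3 reduce the control problem to (1.3). In Section 4 we observe that the difference of two solutions is a time-changed planar Brownian motion. Its direction has to keep up with the tangent of the switching curve, and Sections 5 and 6 turn this constraint into upper and lower bounds on its speed. Section 7 treats symmetric unimodal rewards.

The letters $C$ and $c$ denote positive constants that may change from line to line. When we take expectations in Itô's formula, local martingales are removed by the usual localization.

## 2 Optimal Controls.

In Sections 2 through 6 both rewards are rising. A control *follows the leader* if, outside a $dt\times\mathbf P$-null set, $A=1$ when $\Gamma_1(X)>\Gamma_2(Y)$ and $A=0$ when $\Gamma_1(X)<\Gamma_2(Y)$. The following verification argument is that of [MV93].

(2.1) **Theorem** *Controls that follow the leader exist, and they are exactly the optimal controls. The supremum of $J$ over strong controls is $v(z)$.*

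**Proof.** For continuous index functions and independent Brownian motions $B^1,B^2$, there is a non-anticipating allocation $T_1(t)+T_2(t)=t$ in which $T_i$ increases only when arm $i$ has maximal index [Man87]. The processes $B^i(T_i(t))$ are continuous martingales with quadratic variations $T_i$ and zero covariation [MSV90, Section 3.1]. On an enlarged space they therefore have the form (1.1), with $A=dT_1/dt$. This gives existence.

After adding a common constant, we may assume that $r_i\ge0$. For $\gamma$ in the range of $\Gamma_i$, let

$$\xi_i(x,\gamma)=\exp\big(-\kappa(x-\Gamma_i^{-1}(\gamma))^+\big).$$

Let $\xi_i=0$ below that range and $\xi_i=1$ above it. Put

$$w(x,y)=\frac1\lambda\int_0^\infty\big(1-\xi_1(x,\gamma)\,\xi_2(y,\gamma)\big)\,d\gamma .$$

Then $\lambda w_x=\kappa\int_0^{\Gamma_1(x)}\xi_1\xi_2\,d\gamma$, and similarly for $w_y$. Differentiating once more shows that $w$ is $C^2$ and that $\frac12w_{xx}-\lambda w+r_1=-e_1$, where

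$$e_1(x,y)=(\Gamma_1-r_1)(x)\,\big(1-\xi_2(y,\Gamma_1(x))\big)+\int_{\Gamma_1(x)}^\infty\big(1-\xi_2(y,\gamma)\big)\,d\gamma .$$

The function $e_1$ is bounded, continuous and nonnegative, and it vanishes exactly when $\Gamma_1(x)\ge\Gamma_2(y)$. Define $e_2$ symmetrically. Itô's formula gives

$$J(A)=w(z)-\mathbf E\int_0^\infty e^{-\lambda t}\big(A_te_1(Z_t)+(1-A_t)e_2(Z_t)\big)\,dt,$$

which identifies the optimal controls.

Finally, consider the strong control that selects a leader at the multiples of $h$ and keeps it in between. Since $\mathbf E|Z_t-Z_s|^2=|t-s|$, the last expectation tends to $0$ with $h$. □

## 3 The Switching Curve.

Suppose that contested points exist. The map $\gamma\mapsto\Gamma_1^{-1}(\gamma)+\Gamma_2^{-1}(\gamma)$ takes the common range of the indices onto $\mathbb R$. We can thus write the curve $\{\Gamma_1(x)=\Gamma_2(y)\}$ as $(p(s),q(s))$, $s\in\mathbb R$, with $p(s)+q(s)=s$. Put

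$$\alpha(s)=p'(s)=\frac{\Gamma_2'(q(s))}{\Gamma_1'(p(s))+\Gamma_2'(q(s))}\in(0,1). \tag{3.1}$$

Every contested point has a unique representation

$$(x,y)=(p(m)+V^+,\ q(m)+V^-).$$

The map $(m,V)\mapsto(x,y)$ is a homeomorphism of $\mathbb R^2$ onto the contested set, and $V>0$ exactly when arm 1 leads strictly. Write $m_t,V_t$ for the coordinates of $Z_t$, and put $\ell_t=m_0-m_t$. The next lemma is a version of the pathwise decomposition in [MV93, Section 6].

(3.2) **Lemma** *Suppose that a control follows the leader from a contested point. Then $Z$ stays contested, and $\ell$ is nondecreasing and grows only when $V=0$. The process $|V|$ is a reflected Brownian motion with regulator $\ell$, and*

$$dV^+=1_{\{V>0\}}dW^1+\alpha(m)\,d\ell,\qquad dV^-=1_{\{V<0\}}dW^2+(1-\alpha(m))\,d\ell. \tag{3.3}$$

*In particular, $Z$ solves (1.3).*

**Proof.** We first work up to the exit time from the contested set. Fix $s$ and apply Tanaka's formula to $(X-p(s))^+(Y-q(s))^+$. When $X=p(s)$ and $Y>q(s)$, the process $X$ is locally constant, and so is its local time. The same holds with the arms exchanged. The product is therefore a nonnegative local martingale, and it stays at $0$ once it gets there. It vanishes exactly when $m\le s$. Letting $s$ range over the rationals shows that $m$ is nonincreasing.

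When $V\ne0$ the lagging arm is idle, so $m$ is locally constant. Since $X+Y$ is a Brownian motion and $|V|=X+Y-m$, Skorokhod's lemma identifies $|V|$ and $\ell$. Both are bounded on bounded time intervals, so $Z$ never leaves the contested set. Also $V_t\ne0$ for almost every $t$, which gives (1.3) and (3.3). □

Conversely, every solution of (1.3) is the state of a control that follows the leader.

## 4 Two Solutions with the Same Noise.

Let $Z$ and $\tilde Z$ be solutions of (1.3), started at contested points and driven by the same noise. A tilde marks the quantities belonging to $\tilde Z$. Put

$$D=Z-\tilde Z,\qquad \eta=m-\tilde m,\qquad a=\int_0^1\alpha(\tilde m+s\eta)\,ds .$$

The chord between the two foot points is $\eta\,(a,1-a)$, so

$$D=\eta\,(a,1-a)+(V^+-\tilde V^+,\ V^--\tilde V^-). \tag{4.1}$$

Suppose that $m$ and $\tilde m$ lie in an interval on which $\varepsilon_0\le\alpha\le1-\varepsilon_0$. The numbers $V^+-\tilde V^+$ and $\tilde V^--V^-$ have the same sign, and their sum is $V-\tilde V$. Hence

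$$|(1-a)D_1-aD_2|\ge\varepsilon_0|V-\tilde V|,\qquad |V-\tilde V|+|\eta|\le C|D|. \tag{4.2}$$

We also see from (4.1) that

$$\min(|D_1|,|D_2|)\le|\eta|\quad\text{whenever }V\tilde V=0. \tag{4.3}$$

Let $\tau_t=\int_0^t1_{\{V\tilde V<0\}}\,ds$ be the time during which the two solutions pull different arms. By (1.3),

$$dD=\big(1_{\{V>0\}}-1_{\{\tilde V>0\}}\big)\,(dW^1,-dW^2).$$

Thus $D$ is a planar Brownian motion run with the clock $\tau$. (In the straight case, [HR16] study the pair through a related Brownian motion in a quadrant.) Once $D$ is nonzero, it never returns to $0$. From then on

$$u=-\log|D|,\qquad\theta=\arg D$$

are continuous local martingales, with

$$d\langle u\rangle=d\langle\theta\rangle=|D|^{-2}d\tau,\qquad d\langle u,\theta\rangle=0 .$$

Put $k=1/g$. Then $|k'(u)|\le Ck(u)/u$ and $|k''(u)|\le Ck(u)/u^2$. Both theorems come from estimating $\int k(u)\,d\langle u\rangle$.

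(4.4) **Lemma** *Almost surely, $\int_0^t|V-\tilde V|^{-1}d\tau<\infty$ for all $t$.*

**Proof.** Apply Itô's formula to the convex function $\phi=(\varepsilon+V^2+\tilde V^2)^{1/2}$. The terms in $d\ell$ and $d\tilde\ell$ vanish, since $\phi_V=0$ when $V=0$, and likewise for $\tilde V$. The second-order term is nonnegative. When $V\tilde V<0$, the two coordinates are driven by independent noises, and this term is at least $dt/(2\phi)$. Hence $\mathbf E\int_0^t\phi^{-1}d\tau\le2\,\mathbf E\phi_t$. Let $\varepsilon\downarrow0$, and note that $(V^2+\tilde V^2)^{1/2}\le|V-\tilde V|$ when $V\tilde V<0$. □

## 5 Regular Rewards.

Assume the hypotheses of Theorem (1.4). We have $\Gamma_i'=\kappa(\Gamma_i-r_i)$, and the functions $p,q$ are increasing and Lipschitz. It follows from (3.1) that, locally and with a new continuous nondecreasing $\mu$,

$$|\alpha(s)-\alpha(s')|\le|\mu(s)-\mu(s')|+C\omega(|s-s'|). \tag{5.1}$$

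(5.2) **Theorem** *Each point of the switching curve has an open neighborhood $U$ and a constant $C$ with the following property. Let $\sigma_0\le\sigma_1$ be bounded stopping times. Suppose that, on $\{\sigma_0<\sigma_1\}$, we have $D_{\sigma_0}\ne0$ and both solutions stay in $\bar U$ during $[\sigma_0,\sigma_1]$. Then*

$$\mathbf E\int_{\sigma_0}^{\sigma_1}k(u)\,d\langle u\rangle\le C .$$

**Proof.** Let $\psi=\arg(a,1-a)$ be the direction of the chord, and let $\psi_*\in(0,\pi/2)$ be the direction of the tangent at the given point. Take $U$ so small that $\psi$ stays in a compact subinterval of $(0,\pi/2)$ and $|\psi-\psi_*|\le1/(2\pi)$. We proceed in three steps.

*Step 1: the variation of $\psi$.* Put $\bar\mu=\int_0^1\mu(\tilde m+s\eta)\,ds$. This process is nonincreasing in time. For $\eta\ne0$, (5.1) and the monotonicity of $\mu$ give

$$\Big|\frac{\partial a}{\partial m}\Big|=\frac{|\alpha(m)-a|}{|\eta|}\le\frac{\partial\bar\mu}{\partial m}+C\,\frac{\omega(|\eta|)}{|\eta|},$$

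and the same bound holds for the derivative in $\tilde m$.

At a time when $\eta=0$, one of $V,\tilde V$ is nonzero, because $D\neq0$. One of $m,\tilde m$ is then locally constant, so $\eta$ is locally monotone. Such times therefore form a null set for $d\ell+d\tilde\ell$. Since $\omega(h)/h$ is integrable at $0$, we conclude that $\psi$ has finite variation, that $d\psi$ is carried by $\{V\tilde V=0\}$, and that

$$|d\psi|\le C\Big(-d\bar\mu+\frac{\omega(|\eta|)}{|\eta|}\,(d\ell+d\tilde\ell)\Big). \tag{5.3}$$

*Step 2: $\Theta=\theta-\psi$ has no local time on $\pi\mathbb Z$.* We use Le Gall's argument [LG83]. By (4.2), $|\sin\Theta|\ge\varepsilon_0|V-\tilde V|/|D|$. Lemma (4.4) then gives

$$\int_{\sigma_0}^{\sigma_1}\frac{d\langle\Theta\rangle}{|\sin\Theta|}<\infty .$$

By the occupation formula, the local times $L^x$ of $\Theta$ satisfy $\int L^x|\sin x|^{-1}dx<\infty$. As $L^x$ is right-continuous in $x$, it vanishes on $\pi\mathbb Z$.

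*Step 3: a test function.* Let $S$ be the $\pi$-periodic function with $S(x)=x(\pi-x)$ on $[0,\pi]$, and put

$$f(\theta,\psi)=S(\theta-\psi)-S(\psi)+\pi(\psi-\psi_*)\sin^2\theta .$$

This function is bounded, and $f_{\theta\theta}\le-1$ when $\theta-\psi\notin\pi\mathbb Z$. Reducing $\theta$ modulo $\pi$ to $[\psi,\psi+\pi]$, we find

$$f_\psi=2(\theta-\pi)+\pi\sin^2\theta .$$

This vanishes at $\pi/2$ and $\pi$, which are the only zeros of $\sin2\theta$ in that interval. Hence $|f_\psi|\le C|\sin2\theta|$, also for the one-sided derivatives. By (4.3),

$$|f_\psi|\le C\min(1,|\eta|/|D|)\quad\text{whenever }V\tilde V=0. \tag{5.4}$$

Shrink $U$ so that $u$ is large enough for $|k''(u)f|\le k(u)/2$. By the Itô–Tanaka formula and Step 2, the finite variation part of the bounded process $k(u)f(\theta,\psi)$ is at most

$$-\tfrac14k(u)\,d\langle u\rangle+k(u)\,|f_\psi|\,|d\psi| .$$

By (4.2), $\omega(|\eta|)\le C\omega(|D|)=C|D|/k(u)$. So (5.3) and (5.4) bound the last term by $C(-d\bar\mu+d\ell+d\tilde\ell)$. Its integral is bounded by a constant, since $m$ and $\tilde m$ are monotone and stay in a bounded interval. Taking expectations completes the proof. □

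**Proof of Theorem (1.4).** Let two solutions with the same noise start at the same contested point, and put $\zeta=\inf\{t:D_t\ne0\}$. If $\zeta<\infty$, then $Z_\zeta$ lies on the switching curve, since otherwise both solutions would go on pulling the same arm. Moreover $D\ne0$ on $(\zeta,\infty)$.

Countably many of the neighborhoods $U$ cover the curve. It is therefore enough to show that $\mathcal E=\{\zeta<t,\ Z_\zeta\in U\}$ is null for each $t$ and $U$.

On $\mathcal E$, let $\sigma_1>\zeta$ be the smaller of $t$ and the first time after $\zeta$ at which either solution leaves $U$. Let $\sigma^n$ be the smaller of $\sigma_1$ and the first time at which $|D|=e^{-n}$. Off $\mathcal E$, set both times equal to $t$. Put

$$F_n(u)=\int_0^n(s-u)^+k(s)\,ds .$$

Then $F_n\ge0$, $F_n(n)=0$ and $F_n''\le k$. Itô's formula and Theorem (5.2) give

$$\mathbf E\big[F_n(u_{\sigma_1});\ \sigma^n<\sigma_1\big]\le C$$

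for all $n$. On $\mathcal E$ we have $\sigma^n<\sigma_1$ for large $n$, and $F_n(u_{\sigma_1})\to\infty$ because $I(\omega)=\infty$. By Fatou's lemma, $\mathcal E$ is null.

This proves pathwise uniqueness. Theorem (2.1) and Lemma (3.2) supply a weak solution, so the Yamada–Watanabe theorem [RY99, Chapter IX] shows that every solution is strong. □

## 6 Rough Rewards.

Assume the hypotheses of Theorem (1.5), and fix a contested starting point with coordinate $m_0$. Note that $g(u)\to\infty$, since $I(\omega)<\infty$. By (3.1), $\alpha$ is Hölder continuous of some order $\nu\in(0,1]$ on $[m_0-2,m_0]$. Furthermore,

$$r_1(p(s))=\Gamma_1(p(s))-\frac{\Gamma_2'(q(s))}{\kappa}\cdot\frac{1-\alpha(s)}{\alpha(s)},$$

and $\Gamma_2'$ is locally Lipschitz. So $\operatorname{osc}_{p(K)}r_1\le C(\operatorname{osc}_K\alpha+|K|)$, while $|p(K)|\ge\varepsilon_0|K|$. Hence

$$\operatorname{osc}_K\alpha\ge c\,\omega(|K|) \tag{6.1}$$

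for all sufficiently short intervals $K\subset[m_0-2,m_0]$.

The next theorem says that two distinct solutions cannot stay close for long, however close they start. For $b>0$, put

$$\epsilon(b)=k(b)+\int_b^\infty s\,k(s)\,ds,$$

which tends to $0$ as $b\to\infty$.

(6.2) **Theorem** *There is a constant $C$ for which the following holds for all large $b$. Let $\sigma_0\le\sigma_1$ be bounded stopping times, and let the two solutions have the same noise after $\sigma_0$. Suppose that, on $\{\sigma_0<\sigma_1\}$, we have $0<|D|\le e^{-b}$ and $m,\tilde m\in[m_0-1,m_0]$ during $[\sigma_0,\sigma_1]$. Then*

$$\mathbf E(\ell_{\sigma_1}-\ell_{\sigma_0})\le C\epsilon(b).$$

**Proof.** All time integrals are over $[\sigma_0,\sigma_1]$. Put $\rho(D)=k(u)/|D|^2$, so that $\rho\,d\tau=k(u)\,d\langle u\rangle$.

*Step 1: the clock.* On $[b,\infty)$, the function $u\mapsto\int_b^\infty(\min(u,s)-b)\,k(s)\,ds$ takes values in $[0,\epsilon(b)]$ and has second derivative $-k$. Itô's formula gives

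$$\mathbf E\int\rho\,d\tau\le2\epsilon(b). \tag{6.3}$$

*Step 2: when one solution is on the curve, the other is usually near it.* Let $\Pi=V^+\tilde V^-+V^-\tilde V^+$. By (4.2), $0\le\Pi\le C|D|^2$. In each product the two factors are driven by independent noises. So (3.3) shows that the finite variation part of $\Pi$ is at least $\varepsilon_0|\tilde V|\,d\ell$.

The coefficients of the martingale part of $\Pi$ vanish unless $V\tilde V<0$, and then they are at most $C|D|$. Also $|\nabla\rho|\le C\rho/|D|$ and $|\Delta\rho|\le C\rho/|D|^2$. The finite variation part of $\rho\Pi$ is therefore at least

$$\varepsilon_0\,\rho\,|\tilde V|\,d\ell-C\rho\,d\tau .$$

Since $0\le\rho\Pi\le Ck(b)$, it follows from (6.3) that

$$\mathbf E\int\rho\,|\tilde V|\,d\ell\le C\epsilon(b). \tag{6.4}$$

*Step 3: functions that detect the oscillation of $\alpha$.* For large $n$, put

$$l_n=\exp(-\nu2^{n-1}),\qquad h_n=l_n^{\nu/2}.$$

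Starting at $m_0$ and moving left, cover $[m_0-1,m_0]$ by consecutive intervals $K$ of length $h_n$. In each $K$, choose subintervals $K_+$ and $K_-$ of length $l_n$ that contain a maximum point and a minimum point of $\alpha$ on $K$, respectively.

On each of these subintervals $\alpha$ varies by at most $Cl_n^\nu=Ch_n^2$, which is negligible compared with (6.1). The averages of $\alpha$ over $K_+$ and $K_-$ thus differ by some $d_K\ge c\,\omega(h_n)$. On $K$, define

$$j_n=\frac{h_n}{l_nd_K}\,(1_{K_+}-1_{K_-}).$$

Then

$$\int_Kj_n=0,\qquad\int_K\alpha j_n=h_n,\qquad|j_n|\le\frac C{l_n},\qquad\int_K|j_n|\le Ck(2^n).$$

The last bound uses $\log(1/h_n)=\nu^22^{n-2}$ and the doubling property of $g$. The primitives

$$P_n(s)=\int_{m_0}^sj_n,\qquad Q_n(s)=\int_{m_0}^s(1-\alpha j_n)$$

vanish at the endpoints of every $K$. Hence $|P_n|+|Q_n|\le Ck(2^n)$.

*Step 4: a test function.* Let $\vartheta$ be smooth and homogeneous of degree $0$ on $\mathbb R^2\setminus\{0\}$, with $\vartheta(D)=D_1/(D_1+D_2)$ when $D_1D_2\ge0$. Let $(\chi_n)$ be a smooth partition of unity for large $u$, with $\chi_n$ supported in $[2^n,2^{n+2}]$ and with uniformly bounded first and second derivatives. Put

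$$G(s,D)=\sum_n\chi_n(u)\big(Q_n(s)+\vartheta(D)P_n(s)\big).$$

Then $|G|\le Ck(u)$, $|\Delta_DG|\le C\rho$, and

$$G_s=1+\big(\vartheta(D)-\alpha(s)\big)\sum_n\chi_n(u)\,j_n(s).$$

When $V=0$, (4.1) shows that $D$ is at distance $|\tilde V|$ from the chord $\eta(a,1-a)$. This implies $|\vartheta(D)-a|\le C|\tilde V|/|D|$: use the mean value theorem if $|\tilde V|\le|D|/2$, and the boundedness of $\vartheta$ otherwise. By (4.2) we also have $|a-\alpha(m)|\le C|D|^\nu$.

On the support of $\chi_n$ we have $|D|^\nu\le l_n^2$, and so

$$\frac{|D|^\nu}{l_n}\le l_n,\qquad\frac1{|D|\,l_n}\le|D|^{-3/2}\le C\rho .$$

For large $b$, these estimates combine to give

$$G_s(m,D)\ge\tfrac12-C\rho\,|\tilde V|\quad\text{whenever }V=0. \tag{6.5}$$

Locally, $G(m,D)$ is a finite sum of products of a smooth function of $D$ and a Lipschitz function of the monotone process $m$. Its finite variation part is therefore $-G_s\,d\ell+\frac12\Delta_DG\,d\tau$. Taking expectations and using (6.5), we get

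$$\tfrac12\,\mathbf E\int d\ell\le Ck(b)+C\,\mathbf E\int\rho\,d\tau+C\,\mathbf E\int\rho\,|\tilde V|\,d\ell .$$

Now apply (6.3) and (6.4). □

**Proof of Theorem (1.5).** Suppose that an optimal control is adapted to $W$ on $[0,t]$. On that interval its state solves (1.3) and has the form $Z=\Xi(W)$, with $\Xi$ measurable and non-anticipating.

We compare it with a copy driven by a slightly perturbed noise, in the spirit of [Tsi97]. Let $W^\delta$ be obtained from $W$ by resampling the increments on $[0,\delta]$ independently, and put $\tilde Z=\Xi(W^\delta)$. In the joint filtration, $Z$ and $\tilde Z$ solve (1.3), and they have the same noise after time $\delta$. The vectors $Z_\delta$ and $\tilde Z_\delta$ are independent, and $X_\delta+Y_\delta$ is Gaussian. So $D_\delta\ne0$ almost surely.

Let $\sigma$ be the smaller of $t$ and the first time in $[\delta,\infty)$ at which $|D|\ge e^{-b}$ or $\max(\ell,\tilde\ell)\ge1$. Theorem (6.2) gives

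$$\mathbf E(\ell_\sigma-\ell_\delta)\le C\epsilon(b).$$

As $\delta\downarrow0$, the processes $W^\delta$ converge uniformly to $W$ and have the same law as $W$. By Lusin's theorem, $\tilde Z\to Z$ uniformly on $[0,t]$ in probability. Consequently $\ell_\sigma-\ell_\delta\to\min(\ell_t,1)$ in probability, and Fatou's lemma gives $\mathbf E\min(\ell_t,1)\le C\epsilon(b)$. Letting $b\to\infty$, we find that $\ell_t=0$ almost surely. This is impossible, since $\ell$ is the regulator of a reflected Brownian motion.

It remains to construct a reward whose oscillation has exactly the order $\omega$. Let $i_n$ be the least integer with $g(i_n\log2)\ge3^n$. We have $g(u)\to\infty$ and $g(u+1)/g(u)\to1$. So there is an $n_0$ such that $g(i_n\log2)\le2\cdot3^n$ and $i_{n+1}\ge i_n+2$ for $n\ge n_0$. Put

$$\Phi(x)=\sum_{n\ge n_0}3^n2^{-i_n}\operatorname{dist}(2^{i_n}x,\mathbb Z).$$

If $2^{-i_{n+1}}\le h<2^{-i_n}$, then $\omega(h)$ is comparable to $3^nh$. Bounding the terms up to $n$ by their slopes and the later terms by their heights, we get $|\Phi(x+h)-\Phi(x)|\le C3^nh$.

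On a dyadic interval whose length $h$ lies in this range, the later terms vanish at both endpoints and the others are linear. The increment of $\Phi$ is then at least $(3^n-\sum_{j<n}3^j)\,h\ge3^nh/2$ in absolute value. Every interval contains a dyadic interval of at least a quarter of its length. So $\operatorname{osc}_K\Phi$ is comparable to $\omega(|K|)$ for all short intervals $K$.

Now set

$$\Gamma_1(x)=\int_{-\infty}^x\frac{1+\Phi(y)}{1+y^2}\,dy,\qquad r_1=\Gamma_1-\frac{\Gamma_1'}{\kappa}.$$

Integration by parts gives (1.2), so $r_1$ is rising. Since $\omega(h)/h\to\infty$, the oscillation of $r_1$ is locally comparable to $\omega$. In particular $r_1$ is locally Hölder continuous. Against $r_2=1+\tanh$, every starting point is contested. □

## 7 Bitonic Rewards.

Following [MV93], we call a bounded continuous reward *symmetric ID* if it is even and strictly decreasing on $[0,\infty)$. The index given in [MV93, Section 8] is even, and for $x>0$ it simplifies to

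$$\Gamma(x)=\frac{\kappa}{\sinh\kappa x}\int_0^x r(y)\cosh\kappa y\,dy .$$

Thus $\Gamma'(x)=\kappa\,(r(x)-\Gamma(x))\coth\kappa x<0$ for $x>0$. Away from $0$, this derivative is continuous and locally of bounded variation.

(7.1) **Theorem** *Let $r_1,r_2$ be symmetric ID rewards, and use their indices in (1.3). The equation has a pathwise unique strong solution if neither arm starts at $0$. If $r_1=r_2$, this is true from every starting point.*

**Proof.** Consider a tie $(x,y)$ with $xy\ne0$. Reflecting coordinates and noises if necessary, we may assume that both indices increase near this point. The switching curve then satisfies (5.1) locally, with $g\equiv1$. The arguments of Sections 3 through 5 use only the curve, and they apply to processes stopped on leaving a neighborhood. So near such a tie the smaller index cannot increase, no time is spent on the curve, and two solutions cannot separate.

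If neither arm starts at $0$, the smaller index starts strictly below both peak values. It therefore stays below them, and every tie that occurs has $xy\ne0$. The same is true when $r_1=r_2$ and $z\ne0$. In these cases we have pathwise uniqueness, and the construction in Theorem (2.1) gives a weak solution.

There remains the case $r_1=r_2$, $z=0$, in which the rule is to pull the arm nearer to $0$. Under any control that follows this rule, $R=\max(|X|,|Y|)$ is nondecreasing, by what we have just shown. The Brownian motion $X+Y$ is bounded by $2R_t$ on $[0,t]$, and so

$$\mathbf E|Z_t|^{-2}\le C/t. \tag{7.2}$$

In particular $Z_t\ne0$ for $t>0$, and weak existence follows as before.

Take two solutions with the same noise. If they agree at a positive time, they agree afterwards. If they differ at some time, they differ afterwards. Hence, almost surely, either $D\equiv0$ or the event $\mathcal E=\{D_t\ne0\text{ for all }t>0\}$ occurs, and $\mathcal E$ agrees with $\{D_\delta\ne0\}$ for each $\delta>0$. We claim that

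$$\mathbf E\big[(u_1-u_\delta)^2;\ \mathcal E\big]\le C\big(1+\log(1/\delta)\big),\qquad0<\delta<1. \tag{7.3}$$

Fix a small $c>0$. Choose smooth functions $\chi_\pm(Z,D)$ on $\{Z\ne0\}$, jointly homogeneous of degree $0$, with values in $[0,1]$ and with the following properties:

- $\chi_\pm=1$ when $|D|\le c|Z|$ and $Z$ is within angle $\pi/16$ of the line $y=\pm x$;
- $\chi_\pm$ is supported where $|D|\le2c|Z|$ and $Z$ is within angle $\pi/8$ of that line.

With $S$ as in Section 5, put

$$H=\chi_+\,S(\theta-\pi/4)+\chi_-\,S(\theta+\pi/4).$$

Near the support of $\chi_\pm$, only the corresponding diagonal can separate the two solutions. Step 2 in the proof of Theorem (5.2) thus shows that the corners of $S$ contribute no local time to $H$.

If the solutions pull different arms and $|D|<c|Z|$, then $Z$ is close to a diagonal. One of $\chi_\pm$ is then locally $1$ and the other is locally $0$. If instead $|D|\ge c|Z|$, then $d\langle\theta\rangle$ and the covariations of $\chi_\pm$ with $\theta$ are $O(|Z|^{-2}dt)$. The second derivatives of $\chi_\pm$ are $O(|Z|^{-2})$ everywhere. Since $S''=-2$, the finite variation part of the bounded process $H$ is at most

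$$-d\langle\theta\rangle+C|Z|^{-2}dt .$$

Integrating over $[\delta,1]$ and using (7.2) and $\langle u\rangle=\langle\theta\rangle$, we obtain (7.3).

By (7.3), $u_\delta/\log(1/\delta)\to0$ in probability on $\mathcal E$. But $\mathbf E|D_\delta|^2\le4\delta$, so $u_\delta\ge\frac14\log(1/\delta)$ with probability tending to $1$. Hence $\mathcal E$ is null. The Yamada–Watanabe theorem completes the proof in all cases. □
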